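\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\operatorname{Av}}

\title{The Word Complexity Threshold for Block Central Limit Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cut a Martin-L\"of random sequence of signs into consecutive blocks whose lengths are computable and tend effectively to infinity. Vuerinckx and Moreau showed that the empirical moments of the normalized block sums converge to those of the normal distribution. We determine how few words a sequence can contain if this central limit theorem holds for all such sampling schemes. Let $p(n)$ be the number of words of length $n$ in the sequence. For every function $h(n)\to\infty$, we construct a sequence with $p(n)\le nh(n)$ for large $n$ that satisfies the theorem for all these schemes. It also satisfies the almost sure central limit theorem, and it can be made to violate the law of the iterated logarithm. Conversely, convergence of the moments for all these schemes forces $p(n)/n\to\infty$. The threshold is the same for ergodic stationary sign processes. Donsker's invariance principle is possible under every superlinear bound on $p$, while convergence in distribution of $S_n/\sqrt n$ to a nondegenerate normal law forces $p(n)/n\to\infty$.
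\end{abstract}

\section{Introduction}

Once a limit law is known to hold for every random sequence, one can ask how orderly a sequence may be and still obey it. For the law of large numbers, a periodic sequence will do. For the central limit theorem (CLT) the answer is less clear, because the sequence has to fluctuate by the right amount, and with the right distribution, at every scale.

Vuerinckx and Moreau \cite{VM} gave three forms of the CLT for an individual sequence. The first samples the sequence along blocks of growing length. The second uses blocks of a fixed length, which is sent to infinity afterwards. The third is the almost sure central limit theorem (ASCLT). They proved all three for Martin-L\"of and Schnorr random sequences, and observed that normality suffices for the second. Under any of these hypotheses the sequence contains all $2^n$ words of length $n$. We measure how far the hypotheses can be weakened by the \emph{word complexity} $p(n)$, the number of words of length $n$ that actually occur. At the bottom of this scale are the sequences with $p(n)=O(n)$, such as Sturmian and automatic sequences.

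Gaussian limits without entropy are well known in ergodic theory. Burton and Denker \cite{BD} found a function satisfying the CLT on every aperiodic system, and Voln\'y \cite{Volny} obtained the invariance principle. Kosloff and Voln\'y \cite{KV} constructed integer-valued functions satisfying the local limit theorem. Thouvenot and Weiss \cite{TW} realized arbitrary limit laws with two-valued functions, using normalizing constants that are built along with the function. These functions are only measurable, so the results bound the entropy of the resulting process but not the finer growth of its complexity. At linear complexity, some substitutions have Gaussian limits at the scale $\sqrt{\log n}$ \cite{BBH,PS}, whereas the limit laws that Bufetov \cite{Bufetov} found for the polynomially growing integrals of translation flows are compactly supported. The result closest in form to ours is that of Creutz \cite{Creutz}, who proved that superlinear complexity is the exact threshold for mixing. To our knowledge, the threshold for the CLT at the scale $\sqrt n$ has not been determined before.

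We show that it is again superlinear growth. For any $h(n)\to\infty$, Sections \ref{sec:upper} and \ref{sec:asclt} give a sequence with $p(n)\le nh(n)$ for large $n$ that satisfies all three forms of the CLT. The sequence is generic for an ergodic process that obeys Donsker's theorem. Its partial sums are eventually at most $h(n)\sqrt n$ in absolute value. So, like the frequency conditions in Ville's example \cite{Ville}, the three CLTs together do not imply the law of the iterated logarithm.

Section \ref{sec:lower} proves the converse. We must have $p(n)/n\to\infty$ if the moments converge for all computable schemes of effectively divergent lengths, or if they converge in the fixed-length form. For ergodic processes, convergence in distribution is enough. We do not prove a lower bound from the ASCLT alone, or from the single scheme with block lengths $1,2,3,\ldots$

\section{Preliminaries}

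\noindent\textbf{Notation and word complexity}\quad
We write binary digits as signs, so that a sequence is an element $\omega\in\{-1,1\}^{\N}$, where $\N=\{0,1,\ldots\}$. Intervals are intervals of integers. For a finite set $A$ and a nonempty interval $I$, put
\[
S(A)=\sum_{x\in A}\omega_x,\qquad \omega_A=\prod_{x\in A}\omega_x,\qquad X(I)=\frac{S(I)}{\sqrt{|I|}},\qquad S_n=S([0,n)).
\]
An \emph{occurrence} of a word is an interval on which $\omega$ spells that word. The number of words of length $n$ that occur is $p_\omega(n)$; it is nondecreasing in $n$. For a shift-invariant probability measure $\mu$, we let $p_\mu(n)$ be the number of words of length $n$ with positive probability. A sequence $\omega$ is \emph{generic} for $\mu$ if each word occurs with limiting frequency equal to its probability. In that case $p_\mu\le p_\omega$.

\medskip
\noindent\textbf{Central limit theorems for one sequence}\quad
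Let $\Phi$ be the standard normal distribution function and $\nu_m$ its $m$-th moment. A \emph{scheme} is a sequence of positive integers $n(1),n(2),\ldots$ It cuts $\N$ into consecutive blocks $I_1,I_2,\ldots$ with $|I_k|=n(k)$. We call $\omega$ \emph{Gaussian} for the scheme if
\[
\frac1K\sum_{k=1}^K X(I_k)^m\to\nu_m\qquad\text{as }K\to\infty,\text{ for every }m\ge1.
\]
The conclusions of \cite[Theorem 3.5, Section 3.2 and Section 4]{VM} are the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item The sequence is Gaussian for every computable scheme with $n(k)\to\infty$ effectively.
\item For all $m,N\ge1$, the limit $\lim_K\frac1K\sum_{k<K}X([kN,(k+1)N))^m$ exists, and it tends to $\nu_m$ as $N\to\infty$.
\item For every real $t$, we have $\frac1{\log N}\sum_{n=1}^N\frac1n\mathbf 1\{S_n\le t\sqrt n\}\to\Phi(t)$.
\end{enumerate}
The statements about distribution functions in \cite{VM} follow from these by the method of moments: probability measures whose moments converge to the $\nu_m$ converge weakly to the standard normal law \cite[Theorem 30.2]{Bill}.

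\medskip
\noindent\textbf{Probability}\quad
Hoeffding's inequality \cite{Hoeffding} states that a sum of $q$ independent centered variables, each bounded by $b$ in absolute value, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2qb^2))$. We also need a standard form of Rajchman's strong law.

\begin{lemma}\label{slln}
If $|\E\xi_k\xi_l|\le c\,\theta^{|k-l|}$ for all $k,l$, where $0<\theta<1$, then $\frac1K\sum_{k\le K}\xi_k\to0$ almost surely.
\end{lemma}
\begin{proof}
Both $\sum_{k\le K^2}\xi_k$ and $\sum_{K^2<k\le(K+1)^2}|\xi_k|$ have second moment $O(K^2)$. By Chebyshev's inequality and the Borel--Cantelli lemma, both are almost surely $o(K^2)$.
\end{proof}

\section{A sequence of nearly linear complexity}\label{sec:upper}
\subsection{Main theorem and proof}

\begin{theorem}\label{upper}
Let $h(n)\to\infty$, and fix a countable family of schemes, each with $n(k)\to\infty$. There is a sequence $\omega$ with the following properties.
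\begin{enumerate}[noitemsep]
\item For all large $n$, we have $p_\omega(n)\le nh(n)$, and $|X(I)|\le h(n)$ for every interval $I$ of length $n$.
\item It is Gaussian for every scheme in the family. In particular, it can be chosen to satisfy \textup{(P1)}.
\item It satisfies \textup{(P2)}.
\item It is generic for an ergodic measure $\mu$. Under $\mu$, the moments of $S_N/\sqrt N$ tend to the $\nu_m$, and the linear interpolation of $k/N\mapsto S_k/\sqrt N$ converges in distribution in $C[0,1]$ to standard Brownian motion.
\item It satisfies \textup{(P3)}.
\end{enumerate}
\end{theorem}

We define a random sequence that has these properties almost surely. Statements 1 and 2 are proved here, Statements 3 and 4 in Section \ref{sec:alt}, and Statement 5 in Section \ref{sec:asclt}.

The sequence is woven from strands. Each strand resembles a generalized Morse sequence \cite{Keane} made from permutations of $(1,1,1,-1)$, and its sums obey a square-root bound like that of the Rudin--Shapiro sequence. A long interval meets a slowly growing number of strands. The difficulty is that a small number of random strands will have the wrong total variance at infinitely many scales. We therefore limit the randomness so that the variance is always asymptotically correct, while keeping enough independence to make distant blocks uncorrelated.

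Choose integers $0=j_0<j_1<\cdots$ with $j_{s+1}\ge3j_s+3$, and put $q_j=3^s$ for $j_s\le j<j_{s+1}$. Then
\begin{equation}\label{q}
q_j\mid q_{j+1},\qquad q_j\to\infty,\qquad q_j\le j+1,\qquad q_j\le3q_{\lfloor j/2\rfloor}.
\end{equation}
By letting $j_s$ grow fast enough, we also arrange that
\begin{equation}\label{slow}
12\,q_j2^{q_j}\le\inf_{n>4^{j-1}}h(n)\qquad\text{for all large }j.
\end{equation}
Write $P_j=4^jq_j$.

Consider the forest with vertices $(j,y)$, where $j\ge0$ is the \emph{level} and $y\in\Z$, in which the children of $(j+1,y)$ are
\[
(j,\,4y+q_jd),\qquad d=0,1,2,3.
\]
Every vertex has exactly one parent, because $q_j$ is odd. We identify the leaf $(0,x)$ with the integer $x$. The leaves below $(j,y)$ form the \emph{cluster}
\[
C_{j,y}=\Big\{4^jy+\sum_{i<j}4^iq_id_i\ :\ d_i\in\{0,1,2,3\}\Big\}.
\]
It has $4^j$ elements, and
\begin{equation}\label{hull}
4^jy\in C_{j,y}\subseteq[4^jy,\,4^j(y+q_j)),\qquad C_{j+1,y}\subseteq[4^{j+1}y,\,4^{j+1}(y+q_j)).
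\end{equation}
A \emph{strand} is the set of leaves of a connected component. A finite set of integers is \emph{transversal} if its elements lie in different strands. None of these objects is random.

Now let functions $g_j:\Z/q_j\Z\to\{0,1,2,3\}$ be given. Put $\epsilon(d,v)=-1$ if $d=v$, and $\epsilon(d,v)=1$ otherwise. Label the edge from $(j+1,y)$ to its child number $d$ with $\epsilon(d,g_j(y))$. Assign signs to the vertices so that the sign of a child is the sign of its parent times the label of the edge. In each component, the sign of one leaf determines all the others. The signs $\omega_x$ of the leaves, restricted to $x\ge0$, form our sequence.

Let $\sigma_j(x)$ be the product of the labels between $x$ and its ancestor at level $j$. It depends only on $g_0,\ldots,g_{j-1}$, and on each cluster of level $j$ it agrees with $\omega$ up to a common sign. Since $q_i\mid q_j$ for $i\le j$, the map $(i,y)\mapsto(i,y+4^{j-i}q_j)$ preserves the labelled forest up to level $j$. Hence
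\begin{equation}\label{period}
C_{j,y}+P_j=C_{j,y+q_j},\qquad \sigma_j(x+P_j)=\sigma_j(x).
\end{equation}

We need five lemmas, whose proofs are postponed until we have shown how they are used. The first holds for all choices of labels and signs.

\begin{lemma}\label{geometry}
Let $I$ be an interval, $T$ a strand and $j\ge0$.
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item If $C$ is a cluster or a strand, then $|S(I\cap C)|\le12\sqrt{|I\cap C|}$.
\item We have $|I\cap T|\le|I|/q_j+2\cdot4^j$.
\item If $I\cap T$ meets two clusters of level $j$, then it contains a multiple of $4^j$.
\end{enumerate}
\end{lemma}

To control the variance we use
\[
V_j(I)=\sum_{y\in\Z}S(I\cap C_{j,y})^2.
\]
This depends only on $g_0,\ldots,g_{j-1}$, and $V_0(I)=|I|$. Let $m_j=\lfloor q_j^{1/4}\rfloor$.

\begin{lemma}\label{labels}
There is an absolute constant $c$ with the following property. For every $j$ and all $g_0,\ldots,g_{j-1}$, there is a probability distribution for $g_j$ under which
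\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item the values of $g_j$ at any $m_j$ distinct residues are independent and uniform;
\item every possible outcome satisfies $|V_{j+1}(I)-V_j(I)|\le c\,q_j^{3/4}4^j$ for all intervals $I$.
\end{enumerate}
\end{lemma}

We draw $g_0,g_1,\ldots$ successively from these distributions. We then fix one leaf in each strand and give these leaves independent fair signs, independent of the $g_j$. This completes the construction. Given all the $g_j$, the law of $\omega$ is invariant under reversing the signs on any one strand.

Let $u(I)$ be the finitely supported vector $(S(I\cap T))_T$, indexed by the strands, and put $Y(I)=u(I)/\sqrt{|I|}$. The entries of $Y(I)$ add up to $X(I)$, and $\|Y(I)\|_2\le12$ by Lemma \ref{geometry}(a). Call a vector $Y$ \emph{$\eta$-flat} if $\big|\|Y\|_2^2-1\big|\le\eta$ and $\|Y\|_\infty\le\eta$.

\begin{lemma}\label{flat}
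There is a deterministic sequence $\eta(n)\to0$ such that $Y(I)$ is $\eta(|I|)$-flat for every nonempty interval $I$.
\end{lemma}

\begin{lemma}\label{orth}
Let $A,B$ be nonempty transversal sets with $|A|\le m_J$ and $\min B-\max A\ge P_J$. Then $\E[\omega_A\omega_B\mid g_0,\ldots,g_{J-1}]=0$.
\end{lemma}

Let $e_r$ denote the $r$-th elementary symmetric polynomial. The last lemma is a moment version of the device of Salem and Zygmund \cite{SZ} and McLeish \cite{McLeish}, which replaces an exponential by the product $\prod_T(1+itY_T)$.

\begin{lemma}\label{hermite}
For each $m\ge1$ there are $\eta_m,c_m>0$ with the following property. Let $Y_1,Y_2,\ldots$ be finitely supported vectors, all but finitely many of them $\eta$-flat, where $\eta\le\eta_m$. Let $X_k$ be the sum of the entries of $Y_k$. Let $\Av_K$ be finite weighted averages over $k$, with nonnegative weights, such that the weight of each fixed $k$ tends to $0$. If $\Av_Ke_r(Y_k)\to0$ for every $r\ge1$, then
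\[
\limsup_K|\Av_KX_k^m-\nu_m|\le c_m\eta.
\]
\end{lemma}

\begin{proof}[Proof of Statements 1 and 2]
Let $4^{j-1}<n\le4^j$ and $I=[a,a+n)$. By \eqref{hull}, $I$ meets at most $q_j+1$ clusters of level $j$. By \eqref{period}, the word on $I$ is determined by $a\bmod P_j$ and the signs of the corresponding vertices. Therefore
\[
p_\omega(n)\le P_j2^{q_j+1}\le8n\,q_j2^{q_j}.
\]
Lemma \ref{geometry}(a) and the Cauchy--Schwarz inequality give $|X(I)|\le12\sqrt{q_j+1}$. Statement 1 now follows from \eqref{slow}.

Fix $r\ge1$, and choose $J$ with $m_J\ge r$. Distinct monomials of $e_r(Y(I))$ are orthogonal, because the signs on a strand can be reversed. Thus
\begin{equation}\label{second}
\E\,e_r(Y(I))^2\le\E\|Y(I)\|_2^{2r}\le144^r.
\end{equation}
Moreover, $e_r(u(I))$ is the sum of $\omega_A$ over the transversal sets $A\subseteq I$ of size $r$. By Lemma \ref{orth},
\begin{equation}\label{uncor}
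\E\big[e_r(u(I))\,e_r(u(I'))\big]=0\qquad\text{if }\min I'-\max I\ge P_J.
\end{equation}
For the blocks of any scheme, this applies to $I_k$ and $I_l$ whenever $l-k\ge P_J$. Lemma \ref{slln} gives
\begin{equation}\label{cesaro}
\frac1K\sum_{k\le K}e_r(Y(I_k))\to0\qquad\text{almost surely.}
\end{equation}
Almost surely this holds for all $r$ and all schemes in the family at once. Since $n(k)\to\infty$, Lemma \ref{flat} allows us to apply Lemma \ref{hermite} with arbitrarily small $\eta$. This proves Statement 2.
\end{proof}

It remains to prove the lemmas. We say that an interval \emph{cuts} a cluster if the cluster meets both the interval and its complement.

\begin{proof}[Proof of Lemma \ref{geometry}]
If $(j,z)$ descends from $(t,y)$, then $z\equiv4^{t-j}y\pmod{q_j}$. So the clusters $C_{j,z}$ in one strand have indices that are congruent modulo $q_j$. Their enclosing intervals $[4^jz,4^j(z+q_j))$ are therefore disjoint. At most $|I|/P_j+2$ of these meet $I$, which gives (b). If $I$ meets two of the clusters, it contains the first element $4^jz$ of the later one, which gives (c).

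The four labels below a vertex add up to $2$, so $|S(C_{j,z})|=2^j$. This proves (a) when $C\subseteq I$. Otherwise, split $I\cap C$ into maximal clusters. The parent of each is cut by $I$. By the disjointness above, $I$ cuts at most two clusters of each level in a strand, and each of them has at most three children inside $I$. So there are at most six maximal clusters of each level $j$, and only levels with $4^j\le|I\cap C|$ occur. Summing $6\cdot2^j$ over these levels gives (a).
\end{proof}

The next proof shifts a standard family of limited independence \cite{Joffe} so that all its members become balanced. That limited independence can coexist with a sure balance condition is familiar from pseudorandomness; see \cite{BHLV}.

\begin{proof}[Proof of Lemma \ref{labels}]
Write $q=q_j$. All implied constants are absolute. Put $s_I(z)=\sum_{x\in I\cap C_{j,z}}\sigma_j(x)$, so that $|s_I(z)|\le12\cdot2^j$. If we choose $g_j=g$, then $V_{j+1}(I)-V_j(I)$ equals
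\[
\Delta(I,g)=\sum_y\delta_y,\qquad
\delta_y=\sum_{d\ne d'}\epsilon(d,g(y))\,\epsilon(d',g(y))\,s_I(4y+qd)\,s_I(4y+qd').
\]
If $C_{j+1,y}\subseteq I$, the four values of $s_I$ all equal $2^j$, and $\delta_y=(2\cdot2^j)^2-4\cdot4^j=0$. So $\delta_y$ vanishes unless $I$ cuts $C_{j+1,y}$. In that case the last interval in \eqref{hull} contains $\min I$ or $\max I$. This happens for at most two $y$ in each residue class modulo $q$.

For $d\ne d'$, the product $\epsilon(d,v)\epsilon(d',v)$ is $-1$ for exactly two of the four values of $v$. Hence, for a uniformly random function $g$, $\Delta(I,g)$ is a sum of $q$ independent centered variables of size $O(4^j)$. Hoeffding's inequality gives an absolute $c_0>0$ with
\begin{equation}\label{hoeff}
\mathbb P\big(|\Delta(I,g)|>\lambda q^{3/4}4^j\big)\le2\exp(-c_0\lambda^2q^{1/2}).
\end{equation}

Next we reduce the number of intervals. Let $Q=4^{j+1}q$. By \eqref{period} and the periodicity of $g$, translating $I$ by $Q$ does not change $\Delta(I,g)$. If $|I|\ge2Q$, no cluster of level $j+1$ reaches both ends of $I$, so the two ends contribute separately. Lengthening $I$ by $Q$ then leaves $\Delta(I,g)$ unchanged as well. It is therefore enough to consider $I=[a,b)$ with $0\le a\le b\le4Q$.

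Round $a$ and $b$ down to multiples of $\lceil4^j/q^2\rceil$. Each moves by less than $4^j/q^2$. By Lemma \ref{geometry}(a), each $s_I(z)$ changes by at most $24\cdot2^j/q$, and so each $\delta_y$ changes by $O(4^j/q)$. At most $4q$ of the $\delta_y$ are nonzero before or after rounding. Hence $\Delta(I,g)$ changes by $O(4^j)$, for every $g$. There are at most $(17q^3)^2$ rounded intervals.

Take a field of order $4^s$, with $s\ge1$ and $q\le4^s\le4q$. Evaluate each polynomial of degree less than $m_j$ at $q$ fixed distinct points, and apply a map onto $\{0,1,2,3\}$ whose fibres have equal size. This gives a list $\mathcal G$ of at most $(4q)^{m_j}$ functions on $\Z/q\Z$. By polynomial interpolation, a uniformly chosen member satisfies (a).

Let $g^*$ be a uniformly random function. For each $g\in\mathcal G$, the function $g^*+g\bmod4$ is also uniform. If $\lambda$ is a large enough absolute constant, then
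\[
(4q)^{q^{1/4}}\,(17q^3)^2\cdot2\exp(-c_0\lambda^2q^{1/2})<1\qquad\text{for all }q\ge1.
\]
By \eqref{hoeff}, there is a $g^*$ with $|\Delta(I,g^*+g)|\le\lambda q^{3/4}4^j$ for all $g\in\mathcal G$ and all rounded $I$. Fix it, and let $g_j=g^*+g\bmod4$ with $g$ uniform in $\mathcal G$. Both (a) and (b) hold.
\end{proof}

\begin{proof}[Proof of Lemma \ref{flat}]
Let $n=|I|\ge2$. Take the least $j$ with $q_j^{7/8}4^j\ge n$, and write $q=q_j$. By \eqref{q}, we have $n\le q^{7/8}4^j\le12n$, and $q\to\infty$ as $n\to\infty$. Lemma \ref{geometry}(b) at level $\lfloor j/2\rfloor$ shows that every strand satisfies
\[
|I\cap T|\le3n/q+2\cdot2^j=O(n/q),
\]
where the last step uses $q\le j+1$. Thus $\|Y(I)\|_\infty=O(q^{-1/2})$ by Lemma \ref{geometry}(a).

Summing Lemma \ref{labels}(b) over the levels below $j$ gives
\[
|V_j(I)-n|=O(q^{3/4}4^j)=O(nq^{-1/8}).
\]
A strand $T$ contributes equally to $V_j(I)$ and to $\|u(I)\|_2^2$, unless $I\cap T$ meets two clusters of level $j$. By Lemma \ref{geometry}(c), there are at most $n/4^j+1\le2q^{7/8}$ such strands. Each contributes at most $144|I\cap T|=O(n/q)$ to either quantity. Therefore $\|Y(I)\|_2^2=1+O(q^{-1/8})$.
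\end{proof}

\begin{proof}[Proof of Lemma \ref{orth}]
If some strand meets exactly one of $A$ and $B$, reversing its signs proves the claim. Otherwise, pair each $a\in A$ with the element $b\in B$ in its strand. The product $\omega_a\omega_b$ is the product of the labels on the path from $a$ to $b$, which turns at their lowest common ancestor.

Let $j+1$ be the largest level of these ancestors. Clusters of level $J$ have diameter less than $P_J$, so $j\ge J$. Let $(j+1,y_1),\ldots,(j+1,y_t)$ be the ancestors that attain this level. They are distinct, and $1\le t\le m_J\le m_j$. Each interval $[4^{j+1}y_i,4^{j+1}(y_i+q_j))$ contains a point of $A$ and a point of $B$, so it contains $\max A$. The $y_i$ thus lie among $q_j$ consecutive integers, and are distinct modulo $q_j$.

Now $\omega_A\omega_B$ is a function of $g_0,\ldots,g_{j-1}$ multiplied by
\[
\prod_{i=1}^t\epsilon(d_i,g_j(y_i))\,\epsilon(d_i',g_j(y_i)),\qquad\text{where }d_i\ne d_i'.
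\]
By Lemma \ref{labels}(a), the $t$ factors are independent and centered given $g_0,\ldots,g_{j-1}$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hermite}]
Let $Y$ be $\eta$-flat with $\eta\le1$, and let $\pi_s$ be the sum of the $s$-th powers of its entries. Write $X=\pi_1$. Then $|\pi_2-1|\le\eta$, and $|\pi_s|\le2\eta$ for $s\ge3$. Compare the formal power series
\[
\sum_re_r(Y)t^r=\exp\Big(\sum_{s\ge1}(-1)^{s-1}\frac{\pi_st^s}{s}\Big),\qquad
\sum_rH_r(X)t^r=\exp\Big(Xt-\frac{t^2}2\Big),
\]
the second of which defines the Hermite polynomials $H_r$ in a convenient normalization. We obtain $|e_r(Y)-H_r(X)|=O_r(\eta(1+|X|^r))$.

The polynomial $H_r$ has degree $r$, and for $r\ge1$ it has mean zero under the standard normal law. So $x^m=\nu_m+\sum_{r=1}^mb_{m,r}H_r(x)$ for certain constants $b_{m,r}$. It follows that
\[
\Big|X^m-\nu_m-\sum_{r=1}^mb_{m,r}e_r(Y)\Big|\le c_m'\eta\,(1+|X|^m)
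\]
for some $c_m'$. The finitely many vectors that are not flat have vanishing weight, so averaging gives
\[
|\Av_KX_k^m-\nu_m|\le c_m'\eta\,(1+\Av_K|X_k|^m)+o(1).
\]
If $m$ is even and $c_m'\eta\le1/2$, this yields $\limsup_K\Av_KX_k^m\le2\nu_m+1$, and then the claim. For odd $m$, use $|X|^m\le1+X^{m+1}$ and the even case.
\end{proof}

\subsection{Fixed-length and stationary versions}\label{sec:alt}

For blocks of a fixed length we must first show that the limiting frequencies exist. Fix a nonempty $A\subseteq[0,n)$ and a level $J$ with $m_J\ge n$. We write
\begin{equation}\label{split}
\omega_{A+x}=\rho(x)+\phi(x)+\zeta(x),
\end{equation}
where exactly one term on the right is nonzero for each $x$. It is $\rho(x)$ if $[x,x+n)$ contains a multiple of $4^J$. Failing that, it is $\phi(x)$ if every cluster of level $J$ contains an even number of points of $A+x$. In the remaining case it is $\zeta(x)$.

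The function $\rho$ is supported on at most $n$ residue classes modulo $4^J$. By \eqref{period}, $\phi$ has period $P_J$. In the third case, remove pairs of points of $A+x$ that share a cluster of level $J$, by a fixed rule, until no such pair is left. The remaining set is nonempty, and it is transversal by Lemma \ref{geometry}(c). The product over the removed points depends only on $g_0,\ldots,g_{J-1}$. Lemma \ref{orth} therefore gives
\begin{equation}\label{zeta}
\E\,\zeta(x)\zeta(x')=0\qquad\text{if }|x-x'|\ge P_J+n.
\end{equation}

\begin{proof}[Proof of Statement 3]
Average \eqref{split} along $x=0,N,2N,\ldots$ The averages of $\phi$ converge by periodicity. Those of $\zeta$ tend to $0$ almost surely, by \eqref{zeta} and Lemma \ref{slln}. The progression cycles through at least $4^J/N$ residues modulo $4^J$, so the averages of $|\rho|$ have upper limit at most $nN/4^J$. Letting $J\to\infty$, we find that almost surely
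\begin{equation}\label{limits}
\lim_K\frac1K\sum_{k<K}\omega_{A+kN}\quad\text{exists for all finite }A\subseteq\N\text{ and all }N\ge1.
\end{equation}
Every function of $N$ signs is a linear combination of products of those signs, so the limits in (P2) exist. Equation \eqref{cesaro} also holds for the constant scheme $n(k)=N$. By Lemmas \ref{flat} and \ref{hermite}, the limits are within $c_m\eta(N)$ of $\nu_m$ for large $N$.
\end{proof}

\begin{proof}[Proof of Statement 4]
By \eqref{limits} with $N=1$, the sequence $\omega$ is almost surely generic for a shift-invariant measure $\mu$, which may depend on $\omega$.

To prove ergodicity, consider the function $f_M=\frac1M\sum_{i<M}\omega_{A+i}$, with $M$ a multiple of $P_J$. The mean of $\phi$ over $M$ consecutive integers is a number $\bar\phi$ that does not depend on their position. The mean of $|\rho|$ over them is at most $n/4^J$. Using genericity, bounded convergence and \eqref{zeta}, we get
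\[
\E\operatorname{Var}_\mu(f_M)\le\E\int(f_M-\bar\phi)^2\,d\mu\le\frac{4(P_J+n)}M+\frac{2n^2}{16^J}.
\]
Let $M\to\infty$ and then $J\to\infty$. It follows that almost surely $\inf_M\operatorname{Var}_\mu(f_M)=0$ for every $A$. The functions $\omega_A$ and $f_M$ have the same conditional expectation on the invariant $\sigma$-algebra, so this conditional expectation is constant. As the $\omega_A$ and the constants span a dense subspace of $L^2(\mu)$, the measure $\mu$ is ergodic.

For the limit theorems, note that Lemmas \ref{orth} and \ref{slln} give, almost surely and for all nonempty finite $A$,
\begin{equation}\label{slide}
\frac1K\sum_{x<K}\omega_{A+x}\,\mathbf 1\{A+x\text{ is transversal}\}\to0.
\end{equation}
Fix $0=t_0<\cdots<t_s=1$ and reals $\alpha_i$ with $\sum_i\alpha_i^2(t_i-t_{i-1})=1$. Let $B_i=[\lfloor Nt_{i-1}\rfloor,\lfloor Nt_i\rfloor)$, and put
\[
Y_x=\frac1{\sqrt N}\sum_i\alpha_i\,u(B_i+x).
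\]
For $a\le b\le a'\le b'$ we have the polarization identity
\[
2\langle u([a,b)),u([a',b'))\rangle=\|u([a,b'))\|_2^2+\|u([b,a'))\|_2^2-\|u([a,a'))\|_2^2-\|u([b,b'))\|_2^2.
\]
By Lemma \ref{flat}, the right side is $o(N)$ when $b'-a\le N$, uniformly in the endpoints. Hence all the $Y_x$ are $\eta'(N)$-flat, for some $\eta'(N)\to0$.

The Ces\`aro means of $e_r(Y_x)$ over $x$ are fixed linear combinations of the expressions in \eqref{slide}, so they tend to $0$. By Lemma \ref{hermite} and genericity, the $\mu$-moments of $N^{-1/2}\sum_i\alpha_iS(B_i)$ tend to the $\nu_m$. The case $s=1$ is the assertion about $S_N/\sqrt N$. The general case, with the Cram\'er--Wold device, gives convergence of the finite-dimensional distributions to those of Brownian motion.

Finally, $\int S_N^4\,d\mu=O(N^2)$. By stationarity, the increments of the interpolated paths over $[t,t']$ have fourth moment $O((t'-t)^2)$, uniformly in $N$. Kolmogorov's criterion then gives tightness \cite[Theorem 12.3]{Bill2}.
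\end{proof}

\section{The almost sure central limit theorem}\label{sec:asclt}

Here the intervals $[0,n)$ are nested. As in the usual proof of the ASCLT \cite{LP,VM}, we remove from the longer interval the part that overlaps the shorter one.

\begin{proof}[Proof of Statement 5 of Theorem \ref{upper}]
Fix $r\ge1$ and $J$ with $m_J\ge r$, and put $W_n=e_r(Y([0,n)))$. Implied constants may depend on $r$ and $J$. We claim that
\begin{equation}\label{cov}
|\E W_kW_l|=O\big(\sqrt{k/l}\big)\qquad\text{for }1\le k\le l.
\end{equation}
For $l\le k+P_J$ this follows from \eqref{second}. Otherwise, let
\[
v=u([0,l))/\sqrt l,\qquad v'=u([k+P_J,l))/\sqrt l.
\]
Then $W_l=e_r(v)$, and $\E[W_ke_r(v')]=0$ by \eqref{uncor}. Both vectors have norm at most $12$, and $\|v-v'\|_2\le12\sqrt{(k+P_J)/l}$. Reversing the signs on a strand reverses the corresponding entry of both vectors. So the terms of $e_r(v)-e_r(v')$ that belong to different sets of strands are orthogonal, and
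\[
\E\big(e_r(v)-e_r(v')\big)^2\le\E\|v^{\otimes r}-v'^{\otimes r}\|_2^2\le r^2\,144^{r-1}\,\E\|v-v'\|_2^2=O(k/l).
\]
Now \eqref{second} and the Cauchy--Schwarz inequality give \eqref{cov}.

The variables $\xi_t=\sum_{2^t\le n<2^{t+1}}W_n/n$ thus satisfy $|\E\xi_s\xi_t|=O(2^{-|s-t|/2})$. Let $\Av_K$ be the average over $1\le n<2^K$ with weights proportional to $1/n$. By Lemma \ref{slln}, almost surely $\Av_KW_n\to0$ for every $r$. Lemmas \ref{flat} and \ref{hermite} give $\Av_K(S_n/\sqrt n)^m\to\nu_m$ for every $m$. The method of moments proves (P3) along $N=2^K-1$. The weights $1/n$ between consecutive powers of two add up to at most $1$, so (P3) holds along all $N$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}
\subsection{Main theorem and proof}

\begin{theorem}\label{lower}
If $\omega$ satisfies \textup{(P1)} or \textup{(P2)}, then $p_\omega(n)/n\to\infty$.
\end{theorem}

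The idea is that low complexity leaves only a bounded number of relevant words at some large scale. The fourth moments at smaller scales bound the oscillation of any word that is used often. But the normal law has unbounded support, so it calls for words of more and more different oscillations.

We use two lemmas, proved at the end of this subsection. The first rests on counting leftmost occurrences, an argument known from data compression \cite{KNP}.

\begin{lemma}\label{cover}
For every $\omega$ and $L\ge1$ there is a set $\mathcal W_L$ of at most $1+p_\omega(5L)/L$ words of length $2L$ such that every interval $[x,x+L)$ with $x\ge L$ lies in an occurrence of a word of $\mathcal W_L$.
\end{lemma}

An \emph{$\ell$-cell} is an interval $[k\ell,(k+1)\ell)$. For a word $w$ of length $2L$, let $R(w)$ be the largest absolute value of a sum of consecutive letters of $w$, divided by $\sqrt L$.

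\begin{lemma}\label{scale}
Let $L$ be sufficiently large, and let $w$ be a word of length $2L$ with $R(w)\ge1$. There is a power of two $\ell=\ell(w)$ with $L^{1/4}\le\ell\le L$ such that every occurrence of $w$ contains an $\ell$-cell $I$ with
\[
X(I)^4\ge2^{-33}R(w)^4L/\ell.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
Suppose that $\liminf p_\omega(n)/n<\infty$. Since $p_\omega$ is nondecreasing, there is an integer $D$ such that $|\mathcal W_L|\le D$ for infinitely many powers of two $L$. Define
\[
a_0=1,\qquad\gamma_i=1-\Phi(a_i),\qquad a_{i+1}=a_i+(2^{37}D/\gamma_i)^{1/4}\qquad(0\le i\le D).
\]
Call a tuple $(L,\ell_1,\ldots,\ell_D)$ of powers of two \emph{admissible} if $L^{1/4}\le\ell_s\le L$ for all $s$. An interval $U$ made of $M\ge1$ consecutive $L$-cells is \emph{regular} for the tuple if
\begin{enumerate}[label=(\roman*),noitemsep]
\item for each $0\le i\le D$, at least $\gamma_iM$ of its $L$-cells, not counting the first and the last, have $|X|\ge a_i$;
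\item for each $s$, the mean of $X^4$ over the $\ell_s$-cells in $U$ is at most $4$.
\end{enumerate}

\emph{Every admissible tuple with $L$ large enough has a regular interval.} Assume first (P2). The function $X$ takes finitely many values on $L$-cells, so their empirical distributions converge. By the method of moments, the limit laws tend to the normal law as $L\to\infty$. The normal law gives mass $2\gamma_i$ to $\{|x|\ge a_i\}$ and has fourth moment $3$. Since $\ell_s\ge L^{1/4}$, the interval $[0,ML)$ is regular if $L$ is large and $M$ is large in terms of $L$.

Assume instead (P1). List all admissible tuples computably, in nondecreasing order of the first entry, and let $L_t$ be the first entry of the $t$-th tuple. Put
\[
N_0=0,\qquad N_t=tL_{t+1}(N_{t-1}+1),\qquad U_t=[N_{t-1},N_t).
\]
Both endpoints of $U_t$ are multiples of $L_t$. Define $D+1$ schemes, one for each entry of a tuple: each scheme cuts $U_t$ into cells whose length is its entry in the $t$-th tuple. These schemes are computable, and their lengths tend effectively to infinity.

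Each scheme has at least $(t-1)(N_{t-1}+1)$ blocks in $U_t$, and at most $N_{t-1}$ blocks before it. So the blocks in $U_t$ make up a proportion tending to $1$ of those in $[0,N_t)$. By (P1), their empirical distribution tends to the normal law, and their mean fourth power has upper limit at most $3$. Hence $U_t$ is regular for the $t$-th tuple for all large $t$.

\emph{Some admissible tuples with arbitrarily large $L$ have no regular interval.} Take a large power of two $L$ with $|\mathcal W_L|\le D$. Choose an admissible tuple whose entries $\ell_s$ include $\ell(w)$ for every $w\in\mathcal W_L$ with $R(w)\ge1$. Suppose that $U$ is regular for it, and fix $0\le i\le D$.

By Lemma \ref{cover}, at least $\gamma_iM/D$ of the cells counted in (i) lie in occurrences of a single word $w_i\in\mathcal W_L$. In particular $R(w_i)\ge a_i$. Put $\ell=\ell(w_i)$. For each of these $L$-cells, Lemma \ref{scale} supplies an $\ell$-cell inside it or inside one of its two neighbours, and hence inside $U$. No $\ell$-cell is supplied more than three times. There are $ML/\ell$ cells of length $\ell$ in $U$, so (ii) gives
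\[
\frac{\gamma_iM}{3D}\cdot2^{-33}R(w_i)^4\,\frac L\ell\le4\,\frac{ML}\ell.
\]
Thus $R(w_i)^4<2^{37}D/\gamma_i$, and $a_i\le R(w_i)<a_{i+1}$. The words $w_0,\ldots,w_D$ are therefore distinct, which contradicts $|\mathcal W_L|\le D$.

The two assertions in italics are incompatible, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cover}]
Given $x\ge L$, let $[x'-L,x'+2L)$ be the leftmost occurrence of the word on $[x-L,x+2L)$, and put $i=\lfloor x'/L\rfloor\ge1$. Then
\[
[x',x'+L)\subseteq[iL,(i+2)L)\subseteq[x'-L,x'+2L)\subseteq[(i-1)L,(i+3)L).
\]
Put the word on $[iL,(i+2)L)$ into $\mathcal W_L$. Translating by $x-x'$ gives an occurrence of it that contains $[x,x+L)$.

We count the indices $i\ge2$ that arise. For $(i-2)L\le s<(i-1)L$, the interval $[s,s+5L)$ contains a leftmost occurrence, so it is itself the leftmost occurrence of the word that it spells. Each index thus accounts for $L$ words of length $5L$, and all these words are different. There are at most $p_\omega(5L)/L$ such indices.
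\end{proof}

\begin{proof}[Proof of Lemma \ref{scale}]
Among the nonempty intervals $Q$ of positions in $w$, choose one that maximizes $|S(Q)|/|Q|^{1/4}$, and let $\Lambda$ be the maximum. Then $\Lambda^4\ge R(w)^4L/2$. Since $|S(Q)|\le|Q|$, we also have $|Q|^3\ge\Lambda^4\ge L/2$. Let $\ell$ be the power of two with $256\ell\le|Q|<512\ell$. For large $L$ it lies between $L^{1/4}$ and $L$.

In any occurrence of $w$, the copy of $Q$ consists of at most $512$ cells of length $\ell$ and two shorter end pieces. By maximality, the sum over each end piece is at most $\Lambda\ell^{1/4}$ in absolute value, whereas $|S(Q)|\ge4\Lambda\ell^{1/4}$. So one of the cells has $|S(I)|\ge2^{-8}\Lambda\ell^{1/4}$. For this cell, $X(I)^4\ge2^{-32}\Lambda^4/\ell\ge2^{-33}R(w)^4L/\ell$.
\end{proof}

\subsection{The stationary version}

For a stationary process we have information about all intervals, not only the cells of a scheme. This lets us dispense with moments. The proof is Kolmogorov's chaining argument, applied to medians.

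\begin{theorem}\label{stationary}
Let $\mu$ be an ergodic shift-invariant measure on $\{-1,1\}^{\N}$. If $S_n/\sqrt n$ converges in distribution under $\mu$ to a nondegenerate normal variable $G$, then $p_\mu(n)/n\to\infty$.
\end{theorem}

\begin{proof}
Suppose not. By ergodicity, there is a sequence whose words are exactly those of positive probability. Apply Lemma \ref{cover} to it. Along an infinite set of powers of two $L$, the sets $\mathcal W_L$ have bounded size. Moreover, $\mu$-almost surely $[L,2L)$ lies in an occurrence of a word of $\mathcal W_L$, necessarily inside $[0,3L)$. Select one such occurrence by a fixed rule, and let $f_w$ be the probability that its word is $w$.

Number the words of $\mathcal W_L$, and pass to a subsequence along which their number is constant and each of the probabilities converges. Call a word \emph{frequent} if the corresponding limit is positive. There is an $f>0$ such that $f_w\ge f$ for all frequent words when $L$ is large. The other words have total probability $o(1)$. Put $\kappa=17\,\E G^8$, and fix $B>0$ with $B^8>24\kappa/f$.

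Now fix an integer $r_0\ge1$. For $0\le r\le r_0$, let
\[
L_r=2^{1-r}L,\qquad\lambda_r=B\,2^{-r/4}\sqrt L.
\]
The event $|S_t|>\lambda_r$ is empty unless $t>\lambda_r$, so only large $t$ matter. For $t\le L_r$, it implies $|S_t|/\sqrt t>B2^{r/4}/\sqrt2$. The CLT and Markov's inequality for $G^8$ therefore give, for large $L$,
\[
\max_{t\le L_r}\mu(|S_t|>\lambda_r)\le\kappa B^{-8}4^{-r}\qquad(0\le r\le r_0).
\]

Let $w$ be frequent. For $0\le x<2L$, let $F(x)$ be the sum of its first $x$ letters. Let $b_r$ be the number of ordered pairs $(x,y)$ with $|x-y|<L_r$ and $|F(x)-F(y)|>\lambda_r$. Counting the corresponding intervals in $[0,3L)$ and using stationarity, we get $f_wb_r\le6LL_r\,\kappa B^{-8}4^{-r}$. Hence
\begin{equation}\label{bad}
b_r\le3\kappa f^{-1}B^{-8}2^{-r}L_r^2<L_r^2/8.
\end{equation}

For each dyadic subinterval $Q$ of $[0,2L)$, choose a median $F_Q$ of $F$ on $Q$. Let $|Q|=L_r$ with $r<r_0$, and let $Q'$ be a half of $Q$. If $F_{Q'}>F_Q+\lambda_r$, then $b_r$ counts every pair with $x\in Q'$, $F(x)\ge F_{Q'}$ and $y\in Q$, $F(y)\le F_Q$. There are at least $L_r^2/8$ such pairs, contrary to \eqref{bad}. The opposite inequality is excluded in the same way, so $|F_{Q'}-F_Q|\le\lambda_r$.

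Call $x$ \emph{exceptional} if $|F(x)-F_Q|>\lambda_{r_0}$, where $Q$ is the dyadic interval of length $L_{r_0}$ that contains $x$. Such an $x$ is the first coordinate of at least $L_{r_0}/2$ pairs counted by $b_{r_0}$. By \eqref{bad}, there are at most $L_{r_0}$ exceptional points. Every other point satisfies
\[
|F(x)-F_{[0,2L)}|\le\sum_{r\le r_0}\lambda_r\le7B\sqrt L.
\]

Choose $x$ uniformly in $[L,3L/2)$, independently of the process. Both $x$ and $x+L/2$ lie in the selected occurrence. If its word is frequent and neither position is exceptional in it, then $|S([x,x+L/2))|\le14B\sqrt L$. By stationarity,
\[
\mu\big(|S_{L/2}|>14B\sqrt L\big)\le o(1)+\frac{2L_{r_0}}{L/2}=o(1)+2^{3-r_0}.
\]
Letting $L\to\infty$ gives $\mathbb P(|G|>14\sqrt2\,B)\le2^{3-r_0}$. Since $B$ does not depend on $r_0$, the variable $G$ is bounded. This is a contradiction.
\end{proof}

Theorems \ref{upper}, \ref{lower} and \ref{stationary} together give the exact threshold. For a function $\psi$, the bound $p(n)\le\psi(n)$ for all large $n$ is compatible with (P1) if and only if $\psi(n)/n\to\infty$. The same is true of (P2), and of the nondegenerate CLT at the scale $\sqrt n$ for ergodic sign processes. Two questions remain open here: whether a sequence of linear complexity can be Gaussian for the single scheme $n(k)=k$, and whether such a sequence can satisfy (P3).

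\begin{thebibliography}{99}

\bibitem{Bill2} P. Billingsley, \emph{Convergence of Probability Measures}, Wiley, 1968.

\bibitem{Bill} P. Billingsley, \emph{Probability and Measure}, 3rd ed., Wiley, 1995.

\bibitem{BHLV} R. Boppana, J. H{\aa}stad, C. H. Lee and E. Viola, Bounded independence versus symmetric tests, \emph{ACM Trans. Comput. Theory} 11 (2019).

\bibitem{BBH} X. Bressaud, A. I. Bufetov and P. Hubert, Deviation of ergodic averages for substitution dynamical systems with eigenvalues of modulus one, \emph{Proc. London Math. Soc.} 109 (2014). arXiv:1106.2666.

\bibitem{Bufetov} A. I. Bufetov, Limit theorems for translation flows, \emph{Ann. of Math.} 179 (2014), 431--499.

\bibitem{BD} R. Burton and M. Denker, On the central limit theorem for dynamical systems, \emph{Trans. Amer. Math. Soc.} 302 (1987), 715--726.

\bibitem{Creutz} D. Creutz, Measure-theoretically mixing subshifts of minimal word complexity, arXiv:2206.10047.

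\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{Joffe} A. Joffe, On a set of almost deterministic $k$-independent random variables, \emph{Ann. Probab.} 2 (1974), 161--162.

\bibitem{Keane} M. Keane, Generalized Morse sequences, \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 10 (1968), 335--353.

\bibitem{KNP} T. Kociumaka, G. Navarro and N. Prezza, Toward a definitive compressibility measure for repetitive sequences, \emph{IEEE Trans. Inform. Theory} 69 (2023), 2074--2092.

\bibitem{KV} Z. Kosloff and D. Voln\'y, Local limit theorem in deterministic systems, arXiv:1905.05164.

\bibitem{LP} M. T. Lacey and W. Philipp, A note on the almost sure central limit theorem, \emph{Statist. Probab. Lett.} 9 (1990), 201--205.

\bibitem{McLeish} D. L. McLeish, Dependent central limit theorems and invariance principles, \emph{Ann. Probab.} 2 (1974), 620--628.

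\bibitem{PS} E. Paquette and Y. Son, Birkhoff sum fluctuations in substitution dynamical systems, arXiv:1505.01428.

\bibitem{SZ} R. Salem and A. Zygmund, On lacunary trigonometric series, \emph{Proc. Nat. Acad. Sci. USA} 33 (1947), 333--338.

\bibitem{TW} J.-P. Thouvenot and B. Weiss, Limit laws for ergodic processes, \emph{Stoch. Dyn.} 12 (2012), 1150012.

\bibitem{Ville} J. Ville, \emph{\'Etude critique de la notion de collectif}, Gauthier-Villars, 1939.

\bibitem{Volny} D. Voln\'y, Invariance principles and Gaussian approximation for strictly stationary processes, \emph{Trans. Amer. Math. Soc.} 351 (1999), 3351--3371.

\bibitem{VM} A. Vuerinckx and Y. Moreau, Central limit theorems for Martin-L\"of random numbers, arXiv:2003.14025.

\end{thebibliography}

\end{document}
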